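# Unconditional Hardness of Dynamic Attention Maintenance for Low-Cancellation and Block-Local Data Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

Van den Brand, Song and Zhou showed how to maintain the attention output $D^{-1}\exp(QK^\top)V$, for $Q,K,V\in\mathbb R^{n\times d}$, while entries of $K$ and $V$ change. For $d=n$ and $\tau\le 1/2$, their data structure has query time $O(n^\tau)$ and amortized update time $n^{2-\tau+o(1)}$. Their proof of optimality assumed the hinted matrix-vector conjecture, which has since been refuted for small $\tau$.

We prove unconditional lower bounds for two classes of data structures, each containing their method. Cells hold real numbers, operations are piecewise smooth, and preprocessing is free. Answers must be exact, or within $1/n$ and as Lipschitz as the exact answers.

* If queries read $t$ cells and amplify perturbations of these cells by at most $\kappa$, where $t\kappa^2\le d/\mathrm{polylog}\,n$, then updates write $\widetilde\Omega(nd/(t\kappa^4))$ cells. So for $\tau\le1/2$ the exponent $2-\tau$ is optimal when $\kappa=n^{o(1)}$. A construction shows that a polynomial loss in $\kappa$ is unavoidable.
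* If queries read $O(1)$ contiguous blocks of $n^{o(1)}$ cells, then for $d=n$ updates write $n^{2-o(1)}$ cells, however large $\kappa$ is.

## 1 Introduction

Attention is a central operation of large language models. When only a few keys or values change, one would like to avoid computing it again. Van den Brand, Song and Zhou [BSZ23] formulated this as a data structure problem.

**Definition 1.1 (Attention).** For $Q,K,V\in\mathbb R^{n\times d}$, let $A=\exp(QK^\top)$ entrywise, let $D=\mathrm{diag}(A\mathbf 1_n)$, and let $\mathsf{Att}(Q,K,V)=D^{-1}AV$.

**Definition 1.2 ($\mathsf{ODAMV}(n,d)$, [BSZ23]).** The task is to support three operations.

1. **Init** receives $Q,K,V$.
2. **Update** adds a real *increment* to one entry of $K$ or $V$.
3. **Query**$(i,j)$ returns $\mathsf{Att}(Q,K,V)_{i,j}$.

We assume $d\le n$ throughout. The solution in [BSZ23] buffers $t$ updates and then absorbs them with one rectangular matrix product. For $d=n$ and $t=n^\tau$, queries take time $O(n^\tau)$ and updates take amortized time $n^{\omega(1,1,\tau)-\tau+o(1)}$. It is now known that $\omega(1,1,\tau)=2$ for $\tau\le1/2$; see [ANV26, Eq. (1.1)].

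The matching lower bound in [BSZ23] assumed the hinted matrix-vector conjecture of [BNS19]. Alman and Vassilevska Williams [AV26] refuted that conjecture for $\tau<0.1204$, and Majdoddin [Maj26] extended the range to $\tau<0.172$. Both papers point out that the attention lower bound loses its support there. We ask how far the tradeoff can be improved, and what an improvement must cost.

### 1.1 Our Results

We work in a cell-probe model over the reals (Section 2) and count only the cells that an update writes. The lower bounds apply to *accurate* data structures: those that are exact, or that have error $1/n$ and obey the same Lipschitz bound as exact attention.

The first result concerns *cancellation*. An update reaches an answer through several cells, and the individual contributions may be much larger than their sum. The cancellation $\kappa$ is their size relative to the natural scale $1/n$. Lazy updating has $\kappa=O(1)$.

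**Theorem 1.3 (Lower bound, informal version of Theorem 5.1).** *Let $t\kappa^2\le d/\mathrm{polylog}\,n$. An accurate data structure with $t$ reads per query and cancellation $\kappa$ needs $\widetilde\Omega(nd/(t\kappa^4))$ amortized writes per update.*

For $\kappa=n^{o(1)}$, $d=n$ and $\tau\le1/2$, this proves the optimality claimed in [BSZ23] without any conjecture. Beyond that, cancellation really does buy a polynomial saving.

**Theorem 1.4 (Upper bound, informal version of Theorem 4.1).** *For $\kappa\le\min\{t,d/t\}$, there is an exact data structure with cancellation $O(\kappa)$ and $O(nd/(t\kappa^{1/64}))$ amortized writes per update. Its queries read $O(1)$ blocks of $O(t)$ consecutive cells.*

In the common range of these theorems, the best product of writes and reads is therefore $nd/\kappa^{\Theta(1)}$, up to logarithms. Our last result puts no bound on cancellation.

**Theorem 1.5 (Lower bound, informal version of Theorem 5.2).** *Let $d=n$. An accurate data structure whose queries read $O(1)$ blocks of $n^{o(1)}$ consecutive cells needs $n^{2-o(1)}$ amortized writes per update.*

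This includes every accurate data structure with constant query time. Together, Theorems 1.3 and 1.5 show that in this model, query time $n^{o(1)}$ with update time $n^{2-\Omega(1)}$ requires both polynomial cancellation and an unbounded number of blocks.

We do not rule out data structures that use both. We also make no claim about the word RAM, and for $\tau>1/2$ our bound is $n^{2-\tau}$ rather than $n^{\omega(1,1,\tau)-\tau}$.

### 1.2 Related Work

**Thin matrix products.** The data structures of [AV26, Maj26, ANV26] return entries of a thin product faster than an inner product, after subquadratic preprocessing. The phenomenon behind Theorem 1.4 is due to [AV26], and summing stored values along the inner dimension appears in [ANV26]. We give a short construction, based on Pan's aggregation [Pan78], in order to track cancellation and locality.

**Algebraic lower bounds.** Frandsen, Hansen and Miltersen [FHM01] prove linear lower bounds for dynamic matrix problems. Saha, Xu, Ye and Yu [SXYY26] treat static transformers in circuits with exponential gates. Restricting numerical behavior goes back to Miller [Mil75]. The closest precedent for Theorem 1.3 is Larsen's bound for group-model data structures with bounded coefficients [Lar14].

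**Static data structures.** Cell sampling gives nothing once a query reads $\omega(\log n)$ cells, and substantially stronger bounds for general linear data structures imply matrix rigidity [DGW19]. Golovnev, Gur and Shinkar [GGS21] obtain nearly maximal space for two probes, with weaker bounds from three probes on. Polynomial query bounds are known for linear space in the group model [GPRW20]. Theorem 6.1 below gives nearly maximal space for any constant number of probes to polynomially large blocks, with arbitrary real coefficients.

**Borrowed tools.** Rescaling before a spectral argument follows [For02, BDWY11], and lowering the weights of a few rows follows [CLM+15]. The link between small-set expansion and the number of large eigenvalues is in the spirit of [ABS15]. Lemma 6.3 is modeled on the connected-kernel expansion of many-body scattering [Wei64].

**Roadmap.** Section 2 defines the model, and Section 3 outlines the proofs. Section 4 gives the upper bound and Section 5 the lower bounds. Section 6 proves the static theorem needed for Theorem 1.5.

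## 2 Preliminary

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. We write $\Phi_q$ for row $q$ of $\Phi$, and $\Phi_R$ for the rows in a set $R$.

**Definition 2.1 (Real cell-probe model).** Memory is an array of real cells together with a free discrete state from a countable set. Initialization is arbitrary. Every later operation takes finitely many steps. A step reads or writes a cell, applies a $C^1$ function with open domain to the reals in hand, or branches on a Borel function of them with countable range. Addresses and functions may depend on the discrete state, the indices of the operation, fair coins, and earlier branches. Reals persist between operations only in cells.

The *update cost* is at most $u>0$ if any $h$ updates write at most $uh+C_0$ cells in expectation, where $C_0$ is independent of $h$.

Fix the coins and the updated positions. There are countably many execution paths, and along each one every real is a $C^1$ function of the increments. All derivatives below refer to these functions.

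**Definition 2.2 (Accuracy).** A history is *bounded* if all entries of $Q$, $V$ and $QK^\top$ stay in $[-1,1]$. A data structure is *accurate* if, on bounded histories:

* each answer has root-mean-square error at most $1/n$ over the coins;
* for fixed coins, each answer is $(15/n)$-Lipschitz in each increment.

Exact data structures are accurate, because the true partial derivatives are at most $2e^2/n$ in absolute value. Some regularity is necessary, since otherwise a rounded input could be kept in the free discrete state.

**Definition 2.3 (Cancellation and locality).** Suppose a query reads cells with contents $c_1,\dots,c_t$ and returns $\varphi(c_1,\dots,c_t)$. The *cancellation* is at most $\kappa$ if, on bounded histories, every earlier increment $\delta$ satisfies
$$\sum_{a=1}^t\Big(\frac{\partial\varphi}{\partial c_a}\cdot\frac{\partial c_a}{\partial\delta}\Big)^2\le\frac{\kappa^2}{n^2}.$$
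A data structure is *$(k,B)$-local* if the cells read by each query lie in $k$ intervals of $B$ addresses.

If each cell were computed from its own copy of $\delta$, with independent noise of standard deviation $\eta$, the first-order error of the answer would have standard deviation at most $\kappa\eta/n$.

**Definition 2.4.** A matrix $\Phi$ is *$r$-spread* if its rows have norm at most $1$ and $\|\Phi_R\|^2\le2(1+|R|/r)$ for every set $R$ of rows.

**Fact 2.5 ([FR13, Theorem 12.31]).** *There is an absolute constant $C$ with the following property. Let $\phi_1,\dots,\phi_N$ be orthonormal $\pm1$-valued functions on a probability space, and let $m\ge Cr\ln^4N$. Then there are points $\omega_1,\dots,\omega_m$ such that any $r$ rows of $(\phi_q(\omega_l))_{q,l}$ have squared operator norm at most $3m/2$.*

**Fact 2.6 (Weyl [Wey49]).** *Order the eigenvalues $\lambda_i$ and singular values $\sigma_i$ of a square matrix by decreasing modulus. Then $\prod_{i\le p}|\lambda_i|\le\prod_{i\le p}\sigma_i$ for every $p$.*

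## 3 Technique Overview

### 3.1 Algorithm

We cut each inner product into pieces, indexed by the points of a line in a finite plane. For each point we store one sum over all lines through it. Adding these sums along a line gives the wanted inner product plus pieces of other ones. A single short inner product cancels all the unwanted pieces. It creates cross terms, but these are shared by many queries and can be stored.

### 3.2 Hardness

We update $m$ keys and differentiate all $nd$ answers with respect to the $m$ increments. On a suitable instance, these gradients correlate with the rows of a spread matrix. Each gradient is also a combination of the gradients of the cells read. Under low cancellation, those cells must themselves correlate with the row, and one cell can do so for only a few rows.

With unbounded cancellation this fails, because nearly parallel cells can span a direction unrelated to any of them. We then study the projector onto the sum of $k$ subspaces, one for each block read, and expand it by inclusion–exclusion. Each term is a quotient of an operator built from products of earlier terms. Eigenvalues pass to quotients regardless of conditioning, so it suffices to control those products. We do this by choosing an expanding subset of the queries and balancing their weights with Brouwer's theorem.

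## 4 Main Upper Bound

Section 4.1 records the properties of lazy updating, and Section 4.2 adds a compressed layer.

**Theorem 4.1 (Formal version of Theorem 1.4).** *Let $1\le\kappa\le\min\{t,d/t\}$. There is an exact, deterministic, $(7,O(t))$-local data structure for $\mathsf{ODAMV}(n,d)$ with cancellation $O(\kappa)$ and update cost $O(nd/(t\kappa^{1/64}))$.*

### 4.1 Lazy Update

We use the method of [BSZ23], grouping pending updates by key. Keep $A$ and $D$ current, and store $C=A^0V^0$, where $A^0,V^0$ are the matrices at the last rebuild. For each row $l$ of $K$ or $V$ changed since then, keep the pair $(A_{il},-A^0_{il})$ in an array $X_i$ and the pair $(V_{lj},V^0_{lj})$ in an array $Y_j$, for all $i$ and $j$. The answer to a query is
$$(C_{ij}+\langle X_i,Y_j\rangle)/D_{ii}.$$

Rebuilding $C$ after every $t$ updates takes one rectangular product and gives update cost $O(n+nd/t)$. A query reads four intervals. On a bounded history, an increment affects $O(1)$ of the cells read, each with derivative $O(1)$, and $|\partial\varphi/\partial c_a|=O(1/n)$. So the cancellation is $O(1)$, which proves Theorem 4.1 for bounded $\kappa$.

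### 4.2 A Compressed Layer

**Lemma 4.2.** *For each integer $g\ge2$ there is an integer $w$ with $g\le w=O(g^{32})$ such that the following holds when $w\le d$. Vectors $X_1,\dots,X_n,Y_1,\dots,Y_d\in\mathbb R^{gs}$ can be encoded in $O(nd/g+nws)$ cells so that each $\langle X_i,Y_j\rangle$ is computed from three intervals, of lengths at most $w^2$, $s$ and $s$.*

*Proof.* Take a prime $p\in[g^2,2g^2]$, and put $h=\lceil4\log_2(gp^3)\rceil$ and $w=p^22^h$. Identify $\lambda\in\mathbb F_p^2$ with the line $\{(b,\lambda_0+b\lambda_1):b\in[g]\}$. Two lines share at most one point.

By the Gilbert–Varshamov bound, there are $p^2$ binary words of length $h$ at pairwise distance at least $h/4$. Encoding each bit by one of two positions gives $h$-element sets $S_\lambda\subset[2h]$ with $|S_\lambda\setminus S_\mu|\ge h/4$ for $\lambda\ne\mu$.

Pad the output and cut it into $w\times w$ tiles. Index the rows and columns of a tile by $\mathbb F_p^2\times\{0,1\}^h$. For $\sigma\in\mathbb F_p^2$ and $z\in\{0,1\}^{2h}$, let $x_\lambda$ be the vector of row $(\lambda,z|_{S_\lambda})$ and $y_\lambda$ the vector of column $(\lambda+\sigma,z|_{[2h]\setminus S_\lambda})$. Each position of the tile corresponds to exactly one triple $(\sigma,z,\lambda)$.

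Split these vectors into $g$ pieces $x_{\lambda,P},y_{\lambda,P}\in\mathbb R^s$, indexed in order by the points $P\in\lambda$. Define
$$G_P=\sum_{\mu\ni P}\langle x_{\mu,P},y_{\mu,P}\rangle,\qquad \tilde x_\lambda=\sum_\mu x_{\mu,\mu\cap\lambda},\qquad \tilde y_\lambda=\sum_\mu y_{\mu,\mu\cap\lambda},$$
where the last two sums run over the lines $\mu\neq\lambda$ that meet $\lambda$. With $\mu,\mu'$ in that range, expanding gives
$$\langle x_\lambda,y_\lambda\rangle=\sum_{P\in\lambda}G_P-\langle\tilde x_\lambda,\tilde y_\lambda\rangle+\sum_{\mu\ne\mu'}\langle x_{\mu,\mu\cap\lambda},y_{\mu',\mu'\cap\lambda}\rangle.\tag{1}$$

A cross term $\langle x_{\mu,P},y_{\mu',P'}\rangle$ does not depend on the bits of $z$ in $S_{\mu'}\setminus S_\mu$. So the number of sums $G_P$ and cross terms in one tile is at most
$$p^2\big(gp\,4^h+(gp^2)^2\,4^h2^{-h/4}\big)\le 2gw^2/p\le2w^2/g.$$
Store them consecutively. The vectors $\tilde x_\lambda$ are shared by all tiles in a row of tiles, and the $\tilde y_\lambda$ by all tiles in a column. There are at most $w^2$ of them for each such row or column, which takes $O(nws)$ cells in total. ∎

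*Proof of Theorem 4.1.* For large $\kappa$, choose $g=\Theta(\kappa^{1/64})$ with $w^2\le\kappa$. Rebuild $C$ only after every $gt$ updates. After every $t$ updates, encode all changes since the last rebuild by Lemma 4.2, with $s=2t$. Keep the more recent changes as in Section 4.1.

A query reads seven intervals of length $O(t)$. The update cost is $O(nd/(gt)+nw)=O(nd/(gt))$, since $gw\le w^2\le d/t$.

An increment affects at most two coordinates of each $X_i$ or $Y_j$. In (1) it therefore affects $O(g^2p^2)$ stored scalars and at most two coordinates of $\tilde x_\lambda$ or $\tilde y_\lambda$, each with derivative $O(p)$. The coordinates of these two vectors are $O(gp)$. Hence the cancellation is $O(gp^2)=O(\kappa)$. ∎

## 5 Main Lower Bound

Section 5.1 constructs the hard distribution. Sections 5.2 and 5.3 deduce the following theorems, both in the model of Definition 2.1. Only updates to $K$ are used.

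**Theorem 5.1 (Formal version of Theorem 1.3).** *There is an absolute constant $c>0$ such that the following holds for $t,\kappa\ge1$, $n\ge2$ and $t\kappa^2\ln^4n\le cd$. An accurate data structure for $\mathsf{ODAMV}(n,d)$ with at most $t$ reads per query and cancellation at most $\kappa$ has update cost*
$$u\ge\frac{c\,nd}{t\kappa^4\ln^4n}.$$

**Theorem 5.2 (Formal version of Theorem 1.5).** *For every $k\ge1$ and $\epsilon\in(0,1)$ there is $\tau>0$ such that the following holds for all large $n$ and $n^\epsilon\le d\le n$. An accurate $(k,n^\tau)$-local data structure for $\mathsf{ODAMV}(n,d)$ has update cost $u\ge n^{1-\epsilon}d$.*

### 5.1 The Hard Distribution

**Lemma 5.3.** *Let $r\ge1$ be an integer and $m=\lceil C_1r\ln^4n\rceil\le d/8$, where $C_1$ is a large absolute constant. For every accurate data structure with update cost $u$, there are a random bounded history and a random $r$-spread matrix $\Phi\in\mathbb R^{nd\times m}$ with the following properties.*

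1. *The set $W$ of cells written by the last $m$ updates satisfies $\mathbb E|W|\le2um$.*
2. *For a query $q$ asked at the end, let $\Gamma_q$ be $n/\sqrt m$ times the gradient of its answer in the last $m$ increments. Then $\|\Gamma_q\|\le15$ almost surely, and $\mathbb E\langle\Gamma_q,\Phi_q\rangle\ge1/36$.*

*Proof.* The functions $a_ib_j$ on $\{\pm1\}^{n+d}$ are orthonormal. Fact 2.5 gives signs $a_{il},b_{jl}$, for $l\in[m]$, such that any $r$ of the vectors $y_{(i,j)}=(a_{il}b_{jl})_l$ form a matrix of squared norm at most $3m/2$. Splitting a set of rows into groups of at most $r$ shows that the matrix with rows $y_q/\sqrt m$ is $r$-spread. We take $C_1$ large enough that $m\ge432$.

Set $Q_{il}=a_{il}$ and $V_{lj}=b_{jl}$ for $l\le m$. All other entries of $Q,K,V$ start at zero. A *batch* draws $x$ uniformly from $[-1,1]^m$ and uses $m$ updates to set $K_{ll}=x_l$. Such histories are bounded. In a long enough sequence of independent batches, the batch at some fixed position writes at most $2um$ cells in expectation. Stop after that batch. This gives Part 1.

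Define $\Phi_{ql}=\frac{1-x_l^2}{2}\,y_{ql}/\sqrt m$. Shrinking columns preserves spreadness, so $\Phi$ is $r$-spread. For a Lipschitz function $f$ on the cube, integration by parts gives
$$\mathbb E_x\sum_l\frac{1-x_l^2}{2}\,y_{ql}\,\partial_lf=\mathbb E_x\big[f(x)\langle y_q,x\rangle\big].\tag{2}$$

The true answer to $q=(i,j)$ is
$$F_q=\frac1{D_{ii}}\sum_{l\le m}e^{a_{il}x_l}b_{jl},\qquad D_{ii}=n-m+\sum_{l\le m}e^{a_{il}x_l}.$$
Since $m\le n/8$, we have $|F_q|\le e/7<0.4$ and $D_{ii}\le1.25n$. Therefore
$$y_{ql}\,\partial_lF_q=e^{a_{il}x_l}(1-b_{jl}F_q)/D_{ii}\ge1/(6n).$$
As $\mathbb E\frac{1-x_l^2}2=\frac13$, the quantity (2) is at least $m/(18n)$ for $f=F_q$.

For fixed coins and earlier batches, the returned answer $\widetilde F_q$ is Lipschitz in $x$. Two locally Lipschitz functions have equal gradients almost everywhere on the set where they agree. Since there are countably many paths, $\nabla\widetilde F_q$ almost surely equals the gradient along the execution path. In particular $\|\Gamma_q\|\le15$.

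Finally, apply (2) to $\widetilde F_q-F_q$ and use Cauchy–Schwarz with $\mathbb E\langle y_q,x\rangle^2=m/3$. This gives
$$\mathbb E\langle\Gamma_q,\Phi_q\rangle\ge\frac nm\Big(\frac m{18n}-\frac1n\sqrt{\frac m3}\Big)\ge\frac1{36}.\qquad∎$$

Each of the $nd$ queries is considered separately, starting from the same final state. Cells outside $W$ have zero gradient. So the chain rule gives
$$\Gamma_q=\frac n{\sqrt m}\sum_{a\in W\text{ read by }q}\frac{\partial\varphi_q}{\partial c_a}\,\nabla c_a.\tag{3}$$

### 5.2 Low Cancellation

*Proof of Theorem 5.1.* Apply Lemma 5.3 with $r=\lceil5184\,t\kappa^2\rceil$, which is allowed if $c$ is small. Discard cells with zero gradient, and put $e_a=\nabla c_a/\|\nabla c_a\|$.

By (3), $\Gamma_q=\sum_a\beta_{qa}e_a$, where the sum runs over the cells read by $q$. Summing the inequality of Definition 2.3 over the $m$ increments gives $\sum_a\beta_{qa}^2\le\kappa^2$. Let $R_a$ be the set of queries that read $a$. By Cauchy–Schwarz and spreadness,
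$$\sum_q\langle\Gamma_q,\Phi_q\rangle^2\le\kappa^2\sum_{a\in W}\|\Phi_{R_a}e_a\|^2\le2\kappa^2\Big(|W|+\frac{ndt}r\Big).$$
The expectation of the left side is at least $nd/1296$, while $2\kappa^2ndt/r\le nd/2592$. Thus $4\kappa^2um\ge nd/2592$. Since $m=O(t\kappa^2\ln^4n)$, the theorem follows. ∎

### 5.3 Few Blocks

*Proof of Theorem 5.2.* Put $\gamma=\epsilon/8$, and take $\tau$ from Theorem 6.1 for $2k$ partitions. Apply Lemma 5.3 with $r=\lceil n^{2\gamma}\rceil$, so that $m=n^{\epsilon/4+o(1)}\le d/8$.

Call $q$ *good* if $\langle\Gamma_q,\Phi_q\rangle\ge1/72$. This inner product is at most $15$, so each query is good with probability at least $1/1080$. Put $p_0=1/2160$. With probability at least $p_0$, there are at least $p_0nd$ good queries. By Markov's inequality, we can fix such an outcome in which also $|W|\le4um/p_0$. Let $\Omega$ be its set of good queries, and let $L=|\Omega|$.

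Cut the memory into aligned blocks of length $\lceil n^\tau\rceil\le L^\tau$. By (3), a good query reads between $1$ and $2k$ blocks that meet $W$. List them in $2k$ positions, repeating blocks if necessary. Let $\xi_j$ partition $\Omega$ by the block in position $j$, so that $\xi_j$ has at most $|W|$ parts. To each part attach the span of the gradients of the cells in its block.

By (3), the unit vectors $\Gamma_q/\|\Gamma_q\|$ satisfy the hypothesis of Theorem 6.1 with $\alpha=1/1080$. Hence $|W|>L^{1-\gamma}\ge p_0nd\,n^{-\epsilon/4}$, and so $u\ge nd\,n^{-\epsilon/2-o(1)}$. ∎

## 6 A Static Lower Bound for Block Access

**Theorem 6.1.** *For every $k\ge1$ and $\gamma\in(0,1)$ there is $\tau>0$ such that the following holds for every $\alpha\in(0,1)$ and all sufficiently large $L$. Let $|\Omega|=L$, and let $\Phi\in\mathbb R^{\Omega\times m}$ be $L^\gamma$-spread. Let $\xi_1,\dots,\xi_k$ be partitions of $\Omega$, with a subspace $E_{j,S}\subseteq\mathbb R^m$ of dimension at most $L^\tau$ for each part $S$ of $\xi_j$. Suppose that every $q\in\Omega$ has a unit vector*
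$$\Psi_q\in\sum_jE_{j,\xi_j(q)}\qquad\text{with}\qquad\langle\Psi_q,\Phi_q\rangle\ge\alpha,$$
*where $\xi_j(q)$ is the part containing $q$. Then some $\xi_j$ has more than $L^{1-\gamma}$ parts.*

Section 6.1 finds an expanding subset of $\Omega$. Section 6.2 treats sums of subspaces. Section 6.3 chooses weights, and Section 6.4 finishes the proof.

**Parameters.** Put $\nu=2^k$, $\beta=\gamma/(2\nu)$, $\tau_k=\gamma/2$ and $\epsilon_k=\alpha^2/(4\nu)$. For $\ell=k,\dots,2$, put
$$h_\ell=\Big\lceil\frac{16}{\beta\tau_\ell}\Big\rceil,\qquad\tau_{\ell-1}=\frac{\tau_\ell}{8h_\ell},\qquad\epsilon_{\ell-1}=\frac{\epsilon_\ell^2}{3\nu^9}.$$
Let $\theta_\ell=L^{\tau_\ell}$ and $\tau=\tau_1/2$. Note that $\theta_{\ell-1}^{2h_\ell}=\theta_\ell^{1/4}$. Implied constants in this section depend only on $k,\gamma,\alpha$. The letters $I$ and $J$, with or without primes, denote nonempty subsets of $[k]$.

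### 6.1 An Expanding Subset

For $X\subseteq\Omega$, join two elements of $X$ if they share a part of $\xi_j$ for some $j\in J$. Call the resulting connected components the *$J$-components* of $X$, and let $a_J(X)$ be the largest size of one.

Choose a nonempty $\Omega'\subseteq\Omega$ that maximizes $|\Omega'|\prod_Ja_J(\Omega')^{-\beta}$, and write $a_J=a_J(\Omega')$. Each $a_J(\cdot)$ is monotone and takes values in $[1,L]$. Maximality therefore gives
$$|\Omega'|\ge L^{1-\gamma/2},\qquad a_J(X)\ge(|X|/|\Omega'|)^{1/\beta}a_J\quad\text{for }\emptyset\ne X\subseteq\Omega'.\tag{4}$$

From now on, components are those of $\Omega'$ unless stated otherwise. Define $T_I(q,q')=1/|S|$ if $q$ and $q'$ lie in the same $I$-component $S$, and $T_I(q,q')=0$ otherwise.

**Lemma 6.2.** *There is $G\subseteq\Omega'$ with $|G|\ge|\Omega'|/2$ such that:*

1. *every $\{j\}$-component $S$ that meets $G$ has $|S\cap G|\ge|S|/(4k)$;*
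2. *if $I\cup I'=J$, $|J|=\ell\ge2$, and $R$ is a $J$-component, then the restrictions of $T_I,T_{I'}$ to $R\cap G$ satisfy $\mathrm{tr}\,(T_IT_{I'})^{h_\ell}=O(\theta_\ell^{1/4})$.*

*Proof.* Fix $I,I'$ as in Part 2. Put
$$h=h_\ell,\qquad\lambda=\theta_\ell^{-\beta/4},\qquad\eta=1/(4\nu^2),\qquad v=(\eta\lambda)^{1/\beta}a_J/2.$$
For large $L$ we have $\lambda\le1/16$, and hence $(2\sqrt\lambda)^h\le\lambda^{h/4}\le1/L$.

Form a bipartite multigraph with the $I$-components on one side and the $I'$-components on the other. Each $q\in\Omega'$ is an edge between the two components containing it. The *volume* of a vertex $S$ is $|S|$.

**Removing traps.** A *trap* is a nonempty vertex set $U$ with $\mathrm{vol}(U)\le v$ that spans at least $\lambda\,\mathrm{vol}(U)$ edges. Take a maximal family of disjoint traps, and let $X$ be the set of edges inside them. Every $J$-component of $X$ lies inside one trap, so it has size at most $v$. By (4), $|X|<\eta\lambda|\Omega'|$. The traps therefore have total volume less than $\eta|\Omega'|$. Delete their vertices and all incident edges. No trap remains.

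**Bounding the walk.** On the remaining graph, define
$$(Mf)(S)=\frac1{|S|}\sum_{\text{edges }SS'}f(S').$$
Weight norms and inner products by volume. Then $M$ is self-adjoint and is a contraction in $L^1$, $L^2$ and $L^\infty$.

Suppose $f\ge0$ has support of volume at most $v$. Integrating over the level sets of $f^2$ gives $\sum_{SS'}\min(f(S),f(S'))^2\le\lambda\|f\|_2^2$. The same sum with $\max$ is at most $\|f\|_2^2$. By Cauchy–Schwarz, $\langle f,Mf\rangle\le2\sqrt\lambda\|f\|_2^2$. Since $M$ has nonnegative entries, its compression to any set of volume at most $v$ has norm at most $2\sqrt\lambda$.

Now let $f\ge0$ satisfy $\|f\|_1\le1$, and put $f'=Mf$. The functions $(f-2/v)_+$ and $(f'-2/v)_+$ have joint support of volume at most $v$. Replacing $f$ and $f'$ by them lowers $\langle f',Mf\rangle$ by at most $4/v$. Hence
$$\|Mf\|_2^2\le2\sqrt\lambda\,\|f\|_2^2+4/v.$$
Iterating from $f_S=\mathbf 1_S/|S|$ gives $\|M^hf_S\|_2^2\le1/L+8/v$. So the trace of $M^{2h}$ on the vertices contained in $R$ is
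$$\sum_{S\subseteq R}|S|\,\|M^hf_S\|_2^2\le2a_J(1/L+8/v)=O(\lambda^{-1/\beta})=O(\theta_\ell^{1/4}).$$
This trace sums over closed walks, weighted by the reciprocal volumes of their vertices. It equals twice $\mathrm{tr}\,(T_IT_{I'})^h$ on the surviving elements of $R$. Further deletions can only lower the latter trace.

**Choosing $G$.** Make these deletions for all pairs $I,I'$, each computed in $\Omega'$. This removes at most $|\Omega'|/4$ elements. Then, while some $\{j\}$-component $S$ has a positive number of survivors smaller than $|S|/(4k)$, delete them. This removes at most another $|\Omega'|/4$ elements. Let $G$ be what remains. ∎

### 6.2 Sums of Subspaces

Let $\mathcal C_1,\dots,\mathcal C_k$ be subspaces of a Euclidean space. Let $P_J$ be the orthogonal projector onto $\mathcal C_J=\sum_{j\in J}\mathcal C_j$, and put
$$Y_J=\sum_{I\subseteq J}(-1)^{|J\setminus I|}P_I.$$
Then $P_J=\sum_{I\subseteq J}Y_I$. Each $Y_J$ is symmetric, has norm at most $\nu$, and has range inside $\mathcal C_J$. The next lemma makes no assumption on the smallest angles between the subspaces.

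**Lemma 6.3.** *Let $|J|\ge2$, and let $r\ge1$ be an integer. Suppose that for all $I,I'\subsetneq J$ with $I\cup I'=J$, the product $Y_IY_{I'}$ is within $\epsilon$, in operator norm, of an operator of rank at most $r$. Then $Y_J$ has at most $2\nu^3r$ eigenvalues of modulus greater than $\nu^4\sqrt\epsilon$.*

*Proof.* Fix $I'\subsetneq J$. For $I'\subseteq J'\subseteq J$, we have
$$Y_{I'}=P_{J'}Y_{I'}=\sum_{I\subseteq J'}Y_IY_{I'}.$$
Multiply by $(-1)^{|J\setminus J'|}$ and sum over $J'$. The left side vanishes, and on the right only the terms with $I\cup I'=J$ survive. Thus
$$Y_JY_{I'}=-\sum_{I\subsetneq J:\ I\cup I'=J}Y_IY_{I'}.\tag{5}$$

Let $\mathcal K=\bigoplus_{I\subsetneq J}\mathcal C_I$ be the external orthogonal sum. The summation map $\Sigma:\mathcal K\to\mathcal C_J$ is onto. Define $N:\mathcal K\to\mathcal K$ by
$$(Nf)_I=-\sum_{I''\subsetneq J}\ \sum_{I'\subseteq I'':\ I\cup I'=J}Y_IY_{I'}f_{I''}.$$
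Since $f_{I''}=\sum_{I'\subseteq I''}Y_{I'}f_{I''}$, identity (5) says that $Y_J\Sigma=\Sigma N$. So $Y_J$ on $\mathcal C_J$ is similar to the map that $N$ induces on $\mathcal K/\ker\Sigma$. Its eigenvalues, with multiplicity, are among those of $N$.

The operator $N$ is a sum of at most $\nu^3$ operators. Each has norm at most $\nu^2$ and is within $\epsilon$ of rank $r$. With $p=\nu^3r$, we get $\sigma_1(N)\le\nu^5$ and $\sigma_{p+1}(N)\le\nu^3\epsilon$. If $\dim\mathcal K<2p$, there is nothing to prove. Otherwise Fact 2.6 gives $|\lambda_{2p}(N)|^{2p}\le(\nu^8\epsilon)^p$. ∎

### 6.3 Balancing Weights

Let $B=\lfloor L^\tau\rfloor$. Choose matrices $C_{j,S}\in\mathbb R^{B\times m}$ with row space $E_{j,S}$, and vectors $s_{q,j}\in\mathbb R^B$ with $\Psi_q=\sum_js_{q,j}^\top C_{j,\xi_j(q)}$. Choose $\zeta>0$ such that
$$\zeta^2\sum_{q,j}\|C_{j,\xi_j(q)}\|_F^2\le1.$$

We work in $\mathcal H=\bigoplus_{q\in G}\big(\mathbb R\oplus(\mathbb R^B)^k\big)$. Each $q\in G$ thus has one *main coordinate* and $k$ *slots*. We write $Z[q,q']$ for the blocks of an operator $Z$ on $\mathcal H$.

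Fix weights $\rho\in[0,1]^G$. Let $z$ assign a vector $z_S\in\mathbb R^B$ to each part $S$ of $\xi_j$ that meets $G$. Define $\iota_j(z)\in\mathcal H$ by giving it, at each $q$,

* main coordinate $\rho_q\langle s_{q,j},z_{\xi_j(q)}\rangle$,
* the vector $\zeta z_{\xi_j(q)}$ in slot $j$, and zero in the other slots.

Let $\mathcal C_j$ be the range of $\iota_j$, and define $P_J$ and $Y_J$ as in Section 6.2. Because of the slots, the maps $\iota_j$ are jointly injective for every $\rho$. Hence $P_J$ and $Y_J$ are continuous on the closed cube $[0,1]^G$.

Let $Z_J=(|Y_J|-\epsilon_{|J|})_+$, defined by functional calculus. This operator is positive semidefinite, continuous in $\rho$, and has range inside $\mathcal C_J$. For $I\subseteq J$, the operators $P_I$, $Y_I$ and $Z_I$ are block diagonal with respect to the $J$-components. Let $R_J(q)$ be the $J$-component of $q$, and define the *load*
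$$\Lambda_q(\rho)=\sum_J\frac{|R_J(q)|}{\theta_{|J|}}\,\mathrm{tr}\,Z_J[q,q].$$

**Lemma 6.4.** *There is $\rho\in[0,1]^G$ such that $\Lambda_q\ge1$ whenever $\rho_q<1$, and*
$$\mathrm{tr}\,Z_J[q,q]\le k\,\theta_{|J|}/|R_J(q)|\qquad\text{for all }J\text{ and all }q\in G.\tag{6}$$

*Proof.* Map each $\rho_q$ to $\rho_q+1-\Lambda_q(\rho)$, clipped to $[0,1]$. By Brouwer's theorem this map has a fixed point. At that point, $\rho_q<1$ implies $\Lambda_q\ge1$, and $\rho_q>0$ implies $\Lambda_q\le1$. So (6) holds when $\rho_q>0$, even without the factor $k$.

Suppose $\rho_q=0$. Then only the slots $j\in J$ contribute to $\mathrm{tr}\,Z_J[q,q]$. We show that each contributes at most $\theta_{|J|}/|R_J(q)|$. Let $S=R_{\{j\}}(q)$. Every vector of $\mathcal C_J$ has the same slot $j$ throughout $S\cap G$. Hence the contribution of slot $j$ is the same at all elements of $S\cap G$. If one of them has positive weight, we are done.

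Otherwise, consider the coordinates of slot $j$ over $S\cap G$. They form an invariant subspace of every $P_I$. On this subspace, $P_I$ equals $P_{\{j\}}$ if $j\in I$ and is zero if $j\notin I$. So $Y_J$ vanishes there when $|J|\ge2$. For $J=\{j\}$, Part 1 of Lemma 6.2 bounds the contribution by $B/|S\cap G|\le4kB/|S|\le\theta_1/|S|$. ∎

Fix these weights for the rest of the proof.

**Lemma 6.5.** *For every $J$ and every $J$-component $R$, we have $\mathrm{tr}(Z_J|_R)=O(\theta_{|J|}^{1/2})$.*

*Proof.* For $|J|=1$ the trace is at most $B\le\theta_1^{1/2}$. So let $|J|=\ell\ge2$ and $h=h_\ell$, and restrict all operators to the coordinates over $R\cap G$. Take $I,I'\subsetneq J$ with union $J$.

Positive semidefiniteness gives $\|Z_I[q,q']\|_F^2\le\mathrm{tr}\,Z_I[q,q]\cdot\mathrm{tr}\,Z_I[q',q']$. Together with (6) and block diagonality, this yields
$$\|Z_I[q,q']\|_F\le k\theta_{\ell-1}T_I(q,q'),$$
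and likewise for $I'$. Expanding the trace into blocks and applying Lemma 6.2, we get
$$\mathrm{tr}\,(Z_IZ_{I'})^h\le(k\theta_{\ell-1})^{2h}\,\mathrm{tr}\,(T_IT_{I'})^h=O(\theta_\ell^{1/2}).$$
The left side equals $\sum_i\sigma_i(Z_I^{1/2}Z_{I'}^{1/2})^{2h}$, and $\sigma_i(Z_IZ_{I'})\le\nu\,\sigma_i(Z_I^{1/2}Z_{I'}^{1/2})$. So $Z_IZ_{I'}$ has $O(\theta_\ell^{1/2})$ singular values above $\epsilon_{\ell-1}$.

Next, $Y_I$ is within $\epsilon_{\ell-1}$ of $\mathrm{sign}(Y_I)Z_I$, and $Y_{I'}$ is within $\epsilon_{\ell-1}$ of $Z_{I'}\,\mathrm{sign}(Y_{I'})$. It follows that $Y_IY_{I'}$ is within $3\nu\epsilon_{\ell-1}$ of an operator of rank $O(\theta_\ell^{1/2})$.

By Lemma 6.3, $Y_J$ has $O(\theta_\ell^{1/2})$ eigenvalues of modulus above $\nu^4\sqrt{3\nu\epsilon_{\ell-1}}=\epsilon_\ell$. Only these contribute to $\mathrm{tr}\,Z_J$, and each contributes at most $\nu$. ∎

### 6.4 Proof of Theorem 6.1

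Suppose that every $\xi_j$ has at most $L^{1-\gamma}$ parts. Then for each $J$ there are at most $L^{1-\gamma}$ $J$-components.

By Lemma 6.5, $\sum_q\Lambda_q=O(|\Omega'|\theta_1^{-1/2})=o(|\Omega'|)$. By Lemma 6.4, all but $o(|\Omega'|)$ elements of $G$ therefore have weight $1$. With (4), this gives
$$\mu:=\sum_{q\in G}\rho_q^2\ge|\Omega'|/4\ge L^{1-\gamma/2}/4.\tag{7}$$

Define two linear maps $\widehat\Phi,\widehat\Psi:\mathbb R^m\to\mathcal H$. The vector $\widehat\Phi x$ has main coordinates $\rho_q\langle\Phi_q,x\rangle$ and zero slots, and
$$\widehat\Psi x=\sum_j\iota_j\big((C_{j,S}\,x)_S\big).$$
The main coordinates of $\widehat\Psi x$ are $\rho_q\langle\Psi_q,x\rangle$. Hence $\mathrm{tr}(\widehat\Psi^\top\widehat\Phi)\ge\alpha\mu$. By the choice of $\zeta$, we also have $\|\widehat\Psi\|_F^2\le\mu+1\le2\mu$. Since the range of $\widehat\Psi$ lies in $\mathcal C_{[k]}$, Cauchy–Schwarz gives
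$$\mathrm{tr}(\widehat\Phi^\top P_{[k]}\widehat\Phi)\ge\alpha^2\mu/2.$$

On the other hand, $P_{[k]}=\sum_JY_J\preceq\nu\epsilon_k\,\mathrm{Id}+\sum_JZ_J$, and $\|\widehat\Phi\|_F^2\le\mu$. By Lemma 6.5 and spreadness,
$$\begin{aligned}\mathrm{tr}(\widehat\Phi^\top P_{[k]}\widehat\Phi)&\le\frac{\alpha^2\mu}4+\sum_J\sum_{J\text{-components }R}\mathrm{tr}(Z_J|_R)\,\|\Phi_R\|^2\\&\le\frac{\alpha^2\mu}4+O(L^{\gamma/4})\sum_J\sum_R\big(1+|R|L^{-\gamma}\big)\\&=\frac{\alpha^2\mu}4+O(L^{1-3\gamma/4}).\end{aligned}$$
Thus $\mu=O(L^{1-3\gamma/4})$, which contradicts (7) for large $L$. ∎
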